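\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\dd}{\mathbf d}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\rel}{rel}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Statistical robustness of Bayesian distributionally robust variational inequalities: a universal modulus and its limits}
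\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Chen and Chen introduced distributionally robust variational inequalities whose ambiguity set comes from the posterior of the weights of a finite mixture. They asked whether this model is statistically robust. We answer the question for perturbations in total variation. For every log-concave prior, a perturbation of size $\varepsilon$ of the data distribution moves the law of the posterior ellipsoid by at most $\varepsilon^{1/2-o(1)}$, measured by the relative difference of mixture densities. One bound holds for all sample sizes, all numbers of components, all component densities and all data distributions, inside or outside the model. We deduce robustness bounds for solutions, including solutions of stochastic generalized equations. No consistent procedure that stays in the mixture family can improve the exponent $1/2$. For the symmetric Dirichlet prior with parameter $a$, a universal bound exists if and only if $a\ge1$.

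\medskip
\textbf{Keywords:} statistical robustness; Bayesian ambiguity set; variational inequality; data contamination; log-concave measure
\end{abstract}

\section{Introduction}
Let $\mathcal X\subseteq\R^d$ be closed and convex with normal cone $\mathcal N_{\mathcal X}$, and let $\xi$ be a random element of $\Xi$. A stochastic variational inequality is the inclusion $0\in\E[\Phi(x,\xi)]+\mathcal N_{\mathcal X}(x)$. When the law of $\xi$ is known only through a sample $\cS=(\xi^1,\dots,\xi^N)$, the distributionally robust variational inequality (DRVI) uses a worst-case member of an ambiguity set \cite{ssc}.

Ma, Chen and Chen \cite{mcc} place this set in a mixture family $P_\theta=\sum_{j=1}^n\theta_jQ_j$, where $\theta$ belongs to the simplex $\Theta$. They construct $\hat\Theta(\cS)\subseteq\Theta$ from the posterior of $\theta$. With $F_\theta(x):=\E_{P_\theta}[\Phi(x,\xi)]$, a loss $\varphi$ and $\lambda\ge0$, their Bayesian DRVI is
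\begin{equation}\label{B}\tag{$\mathrm B_N^\lambda$}
0\in F_\theta(x)+\Gamma(x),\qquad
\theta\in\argmax_{\theta'\in\hat\Theta(\cS)}\ \E_{P_{\theta'}}[\varphi(x,\xi)]-\lambda\|\theta'\|^2,
\end{equation}
with $\Gamma=\mathcal N_{\mathcal X}$. We allow any set-valued $\Gamma$, which gives a stochastic generalized equation.

A main concern of \cite{mcc} is contaminated data. The stability bounds there are expressed through the change in the fitted center and radius. That change is controlled as $N\to\infty$, for contaminated data that again follow a member of the mixture family. The paper ends by asking for statistical robustness, which Guo and Xu \cite{gx} proved for sample average approximations of generalized equations. This property goes back to Hampel \cite{hampel}: a small change in the data distribution should cause a small change in the law of the output, uniformly in $N$.

For a Bayesian procedure this is not to be expected in general. The log-likelihood of an outlier is unbounded, and posteriors can be very sensitive to misspecification \cite{oss}. Qualitative robustness of posteriors is studied in \cite{cuevas}, while a common route to quantitative guarantees is to modify Bayes' rule \cite{bb20,md}. For mixture weights, the closest result we know concerns maximum likelihood. On a convex model it is a $\rho$-estimator, so its Hellinger error under contamination $\varepsilon$ is of order at most $\sqrt\varepsilon+\sqrt{n\log N/N}$ \cite{bb18}. The optimal error without contamination is of order $\sqrt{n/N}$ \cite{clmqz}. Such bounds compare two estimates through the truth. They say nothing when $n$ is comparable to $N$, although a mixture used as an approximation class needs many components.

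We compare the two posteriors directly. The contributions are as follows.
\begin{itemize}
\item \textbf{Universal robustness.} For every log-concave prior, posterior ellipsoids are statistically robust with modulus proportional to
\begin{equation}\label{omega}
\omega(\varepsilon):=\sqrt\varepsilon\,\exp\bigl(C\sqrt{\log(e/\varepsilon)}\bigr)=\varepsilon^{1/2-o(1)},
\end{equation}
where $C$ is an absolute constant (Theorem~\ref{main}). Nothing is assumed about $N$, $n$, the components or the data distribution. The main tool is a deterministic bound on the posterior covariance given a random half of an arbitrary data set (Theorem~\ref{half}).
\item \textbf{Solutions.} We obtain residual bounds for \eqref{B} without monotonicity, and Kantorovich bounds for the law of the solution under strong monotonicity (Theorem~\ref{sol}). The box ambiguity set of \cite{mcc} is treated in Corollary~\ref{boxcor}.
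\item \textbf{Sharpness.} The exponent $1/2$ is optimal among all consistent estimators in the mixture family (Theorem~\ref{lower}). The uniform prior lies on the boundary of universal robustness: every symmetric Dirichlet prior with $a<1$ loses it, including the common choice $a=1/2$ (Theorem~\ref{threshold}).
\end{itemize}

Section 2 gives the setting. Section 3 studies the posterior mean and covariance under arbitrary data. Section 4 proves statistical robustness, and Section 5 proves the lower bounds.

\section{Model setup and background}
The letters $C,c$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\TV(P,P')=\sup_A|P(A)-P'(A)|$.

\subsection{Bayesian ambiguity sets}
Fix finite measurable densities $q_j$ of $Q_j$ with respect to a measure $\nu$, and put $f_\theta=\sum_j\theta_jq_j$ for $\theta\in\R^n$. Points where every $q_j$ vanishes are removed from $\Xi$. The sample is i.i.d.\ from an arbitrary distribution on $\Xi$, which need not have a density.

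\begin{assumption}\label{lc}
The prior $\pi$ has a log-concave density on $\Theta$.
\end{assumption}

This is assumed throughout Sections 2--4. It covers the uniform prior, Dirichlet priors with all parameters at least one, and their restrictions to convex sets with nonempty relative interior. The posterior is proportional to $\pi(d\theta)\prod_if_\theta(\xi^i)$ and is also log-concave. Let $\bar\theta(\cS)$ and $\Sigma(\cS)$ be its mean and covariance. For $\rho\ge1$, define the \emph{posterior ellipsoid}
\[
\cE_\rho(\cS):=\Theta\cap\{\bar\theta(\cS)+\Sigma(\cS)^{1/2}v:\ \|v\|\le\rho\}.
\]

We consider two kinds of ambiguity sets. The first is any nonempty compact subset of $\cE_\rho(\cS)$ determined by $\cS$. The singleton $\{\bar\theta(\cS)\}$ gives the posterior predictive model. Another example is the convex set whose support function is the posterior conditional value-at-risk with tail probability $\alpha$. It has the posterior feasibility guarantee of Gupta \cite{gupta}, and it lies in $\cE_{2+\log(1/\alpha)}(\cS)$ by (F3) below.

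The second is the box of \cite{mcc}, for a fixed $r^c\ge0$:
\begin{equation}\label{box}
\hat\Theta(\cS)=\{\theta\in\Theta:\|\theta-\bar\theta(\cS)\|_\infty\le r^c+\hat\delta(\cS)\},\qquad
0\le\hat\delta(\cS)\le\Bigl(1+\log\frac n\alpha\Bigr)\max_j\Sigma_{jj}(\cS)^{1/2}.
\end{equation}
Both the Bonferroni radius and the smallest radius with posterior coverage $1-\alpha$ obey this bound. We use the exact posterior mean and covariance where \cite{mcc} uses their normal approximations.

\subsection{Statistical robustness}
The function $\rel(a,b):=|a-b|/(a+b)$, with $\rel(0,0)=0$, is a metric on $[0,\infty)$. For a data distribution $P$, set
\[
\dd_P(\theta,\theta'):=\Bigl(\int\rel(f_\theta,f_{\theta'})^2\,dP\Bigr)^{1/2}\le1.
\]
This pseudometric compares two mixtures where the data fall. It is linked to total variation by
\begin{equation}\label{tv}
\TV(P_\theta,P_{\theta'})=\frac12\int\rel(f_\theta,f_{\theta'})\,d(P_\theta+P_{\theta'}).
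\end{equation}

\begin{definition}
A statistic is statistically robust with modulus $\omega_*$, where $\omega_*(0+)=0$, if the Kantorovich distance between its laws under $P^N$ and $\tilde P^N$ is at most $\omega_*(\TV(P,\tilde P))$ for all $N$ and $\tilde P$. The modulus is universal if it does not depend on $n$, the components or $P$.
\end{definition}

The Kantorovich distance is the least expected distance over all couplings. Sets are compared in the Hausdorff distance, and all selections are taken to be measurable.

\subsection{Log-concave measures}
We use the following known facts.
\begin{itemize}
\item[(F1)] Marginals of log-concave functions and affine images of log-concave measures are log-concave \cite{prekopa}.
\item[(F2)] A nonnegative log-concave variable $Z$ with mean one is dominated in convex order by a standard exponential variable \cite{bp}. Hence, for $\tau>0$,
\[
\E Z^2\le2,\quad \E Z^{-1/2}\le2,\quad \E(Z+\tau)^{-1}\le\log(1+1/\tau),\quad \E(Z+\tau)^{-2}\le1/\tau .
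\]
\item[(F3)] A log-concave variable $X$ with mean zero and variance one satisfies $\mathbb P(|X|>t)\le e^{1-t}$ \cite{lv}. A polynomial $F$ of degree at most two in a log-concave vector satisfies $(\E F^6)^{1/3}\le C\,\E F^2$ \cite{cw}.
\item[(F4)] A log-concave measure on $\R^h$ with covariance $A$ satisfies $\Var F\le C\log(eh)\|A\|\,\E\|\nabla F\|^2$ \cite{klartag}. The logarithm has since been removed \cite{bkl}, but we do not need this.
\end{itemize}

\section{Stability of the posterior under arbitrary data}
For points $\xi^l\in\Xi$ write $Y_l:=f_\theta(\xi^l)$. This is an affine function of $\theta$, positive almost surely. For an index set $I$, let $\mu_I\propto\pi\prod_{l\in I}Y_l$, with expectation $\E_I$. For $i\in I$, the number $H_i:=\E_{I\setminus i}Y_i$ is the predictive density at $\xi^i$ given the other points, and
\begin{equation}\label{harm}
\frac{d\mu_{I\setminus i}}{d\mu_I}=\frac{H_i}{Y_i},\qquad \frac1{H_i}=\E_I\frac1{Y_i}.
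\end{equation}
This is the harmonic mean identity of Bayesian cross-validation \cite{gd}. Fact (F2) applies to $Y_i/H_i$ under $\mu_{I\setminus i}$.

\subsection{The posterior mean}
We first bound the effect of $k$ arbitrary points. The use of (F1) follows the derivation of transport inequalities from the Pr\'ekopa--Leindler inequality \cite{bl00}.

\begin{proposition}\label{mean}
Let $\cS_0$ be an i.i.d.\ sample of size $N_0\ge0$ from any $P_0$, and let $\cS$ consist of $\cS_0$ and $k\ge1$ fixed points. If $t:=k/(N_0+1)\le1$, then
\[
\E\,\dd_{P_0}\bigl(\bar\theta(\cS_0),\bar\theta(\cS)\bigr)^2\le29\,t\log(e/t).
\]
\end{proposition}

\begin{proof}
Let $I$ index $N_0+1$ independent draws from $P_0$, and let $J$ index the fixed points. Define $H_i$ by \eqref{harm} for $I$, and $H'_l$ by \eqref{harm} for $I\cup J$. Put $r_i=\rel(H_i,H'_i)$. By exchangeability, the left side equals the expectation of $|I|^{-1}\sum_{i\in I}r_i^2$. We bound this average for every realization.

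By (F1), $u\mapsto\log\E_\pi\prod_{l\in I\cup J}(Y_l+u_l)$ is concave for $u\ge0$. Its partial derivatives at zero are $1/H'_l$. Apply the tangent inequality with $u_j=H'_j$ for $j\in J$, and use $Y_j+H'_j\ge H'_j$. With $W:=\E_I\prod_{j\in J}Y_j$, this gives
\begin{equation}\label{tangent}
\prod_{j\in J}H'_j\cdot\E_I\prod_{i\in I}\Bigl(1+\frac{u_i}{Y_i}\Bigr)\le W\exp\Bigl(k+\sum_{i\in I}\frac{u_i}{H'_i}\Bigr).
\end{equation}
By (F2), $\E_{I\cup J}Y_j\le2H'_j$. Jensen's inequality and \eqref{tangent} with all $u_i=0$ yield
\begin{equation}\label{kl}
0\le\KL(\mu_{I\cup J}\|\mu_I)\le\sum_{j\in J}\log(2H'_j)-\log W\le k\log(2e).
\end{equation}
In particular $\prod_JH'_j\ge2^{-k}W$. Inserting this in \eqref{tangent} and using Jensen's inequality again, we get
\begin{equation}\label{side1}
\sum_{i\in I}\Bigl[\E_I\log\Bigl(1+\frac{u_i}{Y_i}\Bigr)-\frac{u_i}{H'_i}\Bigr]\le k\log(2e).
\end{equation}
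Without the points of $J$, the tangent inequality reads $\log\E_I\prod_I(1+u_i/Y_i)\le\sum_Iu_i/H_i$. Together with \eqref{kl} and the Gibbs variational inequality, it gives
\begin{equation}\label{side2}
\sum_{i\in I}\Bigl[\E_{I\cup J}\log\Bigl(1+\frac{u_i}{Y_i}\Bigr)-\frac{u_i}{H_i}\Bigr]\le k\log(2e).
\end{equation}

Let $\ell=2\log(e/t)$, so that $\log(1+2\ell/t)\le\ell$. If $H'_i>H_i$ and $r_i\ge t$, take $u_i=\tau H_i$ with $\tau=r_i/(2\ell)$. Otherwise take $u_i=0$. In the first case, with $Z=Y_i/H_i$, (F2) gives
\[
\E_I\log(1+u_i/Y_i)=\E_{I\setminus i}\bigl[Z\log(1+\tau/Z)\bigr]\ge\tau-\tau^2\,\E_{I\setminus i}(Z+\tau)^{-1}\ge\tau-\tau^2\ell .
\]
Since $1-H_i/H'_i\ge r_i$, the corresponding term of \eqref{side1} is at least $r_i^2/(4\ell)$. The indices with $H_i>H'_i$ are treated in the same way with \eqref{side2}. Therefore $\sum_Ir_i^2\le|I|t^2+8\ell k\log(2e)$, which proves the claim.
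\end{proof}

\subsection{The posterior covariance}
We now bound the width of the posterior ellipsoid,
\[
\sigma_{P_0}(\cS)^2:=\sup_{\|v\|\le1}\int\Bigl(\frac{f_{\Sigma(\cS)^{1/2}v}}{f_{\bar\theta(\cS)}}\Bigr)^2dP_0 .
\]
By (F2), the integrand is at most one. The maximizing direction depends on the sample, so the exchangeability argument above no longer suffices. Elder \cite{elder} controls such data-dependent directions for the conjugate Dirichlet model of categorical data. Pinning lemmas \cite{rt} show that conditioning reduces average correlations, whereas we need an operator norm. We track traces of powers of a covariance matrix, as in stochastic localization \cite{eldan,chen}, but we remove observations instead of adding them.

Fix any $T\ge2$ points of $\Xi$ and put $L=\log(eT)$. For $I\subseteq\{1,\dots,T\}$ define the $T\times T$ matrix
\[
G^I_{jl}:=\frac{\Cov_{\mu_I}(Y_j,Y_l)}{\E_IY_j\,\E_IY_l}.
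\]
In the next three lemmas $I$ is fixed, $\E=\E_I$ and $\E_{-i}=\E_{I\setminus i}$. Write
\[
y_j:=Y_j/\E Y_j=1+\langle s_j,X\rangle ,
\]
where $X$ is an affine image of $(Y_1,\dots,Y_T)$ in $\R^h$, $h\le T$, with mean zero and identity covariance. If $h=0$, all the matrices $G^I$ vanish, so assume $h\ge1$. Let $R$ have columns $s_j$. Then $G^I=R^\top R$, and $\|s_j\|\le1$ by (F2). The density of $X$ is proportional to $\pi_X\prod_{i\in I}y_i$, where $\pi_X$ is log-concave with compact support.

The first lemma combines (F4) with the Brascamp--Lieb inequality \cite{bl76} through their common dual proof.

\begin{lemma}\label{var}
Let $F$ be continuously differentiable with $\nabla F=g+\sum_{i\in I}b_is_i$, where $F$, $g$ and the scalar functions $b_i$ are continuous with polynomial growth. Then
\[
\Var F(X)\le CL\,\E\|g\|^2+2\sum_{i\in I}\E[y_i^2b_i^2].
\]
\end{lemma}

\begin{proof}
For $\eta>0$, convolve $\pi_X$ with a Gaussian of covariance $\eta\,\Id$. On $y<\eta$, replace $-\log y$ by its second-order Taylor polynomial at $\eta$. The resulting factor is within $\eta$ of $\max(y,0)$. We obtain a probability density $e^{-V}$ on $\R^h$ with $V\in C^2$ and
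\[
\nabla^2V\succeq\sum_{i\in I}s_is_i^\top/\max(y_i,\eta)^2 .
\]
As $\eta\downarrow0$, expectations of continuous functions of polynomial growth converge to the original ones. In particular, by (F4), the Poincar\'e constant of $e^{-V}$ is at most $CL$ for small $\eta$.

Work under $e^{-V}$ and put $\mathcal L=\Delta-\langle\nabla V,\nabla\rangle$. For $\psi\in C_c^\infty$, Bochner's identity $\E(\mathcal L\psi)^2=\E\|\nabla^2\psi\|_{\rm HS}^2+\E\langle\nabla^2V\nabla\psi,\nabla\psi\rangle$ and the Poincar\'e inequality give
\[
\sum_{i\in I}\E\frac{\langle s_i,\nabla\psi\rangle^2}{\max(y_i,\eta)^2}\le\E(\mathcal L\psi)^2,\qquad \E\|\nabla\psi\|^2\le CL\,\E(\mathcal L\psi)^2 .
\]
Since $\E[F\mathcal L\psi]=-\E\langle\nabla F,\nabla\psi\rangle$, the Cauchy--Schwarz inequality yields
\[
(\E[F\mathcal L\psi])^2\le\Bigl(CL\,\E\|g\|^2+2\sum_{i\in I}\E[\max(y_i,\eta)^2b_i^2]\Bigr)\E(\mathcal L\psi)^2 .
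\]
The functions $\mathcal L\psi$ are dense in the mean-zero subspace of $L^2(e^{-V})$ \cite{cfm}. Take the supremum over $\psi$ and let $\eta\downarrow0$.
\end{proof}

One observation can change the covariance by a constant factor. The next lemma shows that, in any fixed direction, the squared changes have a small sum over all observations.

\begin{lemma}\label{loo}
For $i\in I$, let $A_i$ be the covariance of $X$ under $\mu_{I\setminus i}$, and let $\Lambda_i=\diag\bigl((1/\E_{-i}y_j)_{j\le T}\bigr)$. Then $\|A_i\|\le C$, $\|\Lambda_i\|\le2$, and
\[
\sum_{i\in I}s_is_i^\top\preceq4\,\Id,\qquad
\sum_{i\in I}(A_i-\Id)^2\preceq CL^3\,\Id,\qquad
\sum_{i\in I}(\Lambda_i^2-\Id)^2\preceq CL\,\Id .
\]
\end{lemma}

\begin{proof}
All sums are over $i\in I$. Lemma~\ref{var} for $F=\sum\gamma_iy_i$, together with $\E y_i^2\le2$, gives $\|\sum\gamma_is_i\|^2\le4\|\gamma\|^2$. This is the first displayed bound.

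\emph{(i) Truncation.} Put $Z_i=Y_i/H_i$, $\delta=1/T$ and $w_i=1/(Z_i+\delta)$. Regard $w_i$ as a function of $y_i$, extended to negative arguments with bounded values and bounded continuous derivative. Then $\nabla w_i=b_is_i$, where $y_i^2b_i^2=Z_i^2/(Z_i+\delta)^4$ almost surely. By \eqref{harm}, for every $U\ge0$,
\begin{equation}\label{weight}
\E[U y_i^2b_i^2]\le\E_{-i}[U/(Z_i+\delta)].
\end{equation}
Taking $U=1$ and using (F2) and Lemma~\ref{var}, we obtain
\begin{equation}\label{bessel}
\Var\Bigl(\sum\gamma_iw_i\Bigr)\le2L\|\gamma\|^2 .
\end{equation}
For a polynomial $F$ of degree at most two, H\"older's inequality, (F2) and (F3) give
\begin{equation}\label{compare}
\E_{-i}F^2=\E[F^2/Z_i]\le(\E F^6)^{1/3}(\E_{-i}Z_i^{-1/2})^{2/3}\le C\,\E F^2 .
\end{equation}
Consequently, by the Cauchy--Schwarz inequality and (F2),
\begin{equation}\label{rem}
\bigl(\E_{-i}F-\E[Fw_i]\bigr)^2=\Bigl(\E_{-i}\frac{\delta F}{Z_i+\delta}\Bigr)^2\le\frac CT\,\E F^2 .
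\end{equation}

\emph{(ii) Means.} Let $\beta_i=\E_{-i}X$ and fix a unit vector $v$. By \eqref{compare}, $\|\beta_i\|\le C$ and $\|A_i\|\le C$. By duality, \eqref{bessel} gives $\sum(\E[\langle v,X\rangle w_i])^2\le2L$. Hence \eqref{rem} implies
\begin{equation}\label{beta}
\sum\langle v,\beta_i\rangle^2\le CL .
\end{equation}
By the Cauchy--Schwarz inequality and (F2), $1=\E_{-i}[y_jZ_i]\le2\,\E_{-i}y_j$, so $\|\Lambda_i\|\le2$. As $\E_{-i}y_j=1+\langle s_j,\beta_i\rangle$, we have $|(\Lambda_i)_{jj}^2-1|\le6|\langle s_j,\beta_i\rangle|$. The last bound of the lemma now follows from \eqref{beta}.

\emph{(iii) Second moments.} We adapt the Poincar\'e bound for third moments in \cite{eldan}. Put $\bar w_i=w_i-\E w_i$. For vectors $z_i$ with $\sum\|z_i\|^2=1$, consider
\[
F=\sum\langle z_i,X\rangle\bar w_i,\qquad \nabla F=\sum\bar w_iz_i+\sum\langle z_i,X\rangle b_is_i .
\]
Applying \eqref{bessel} in each coordinate gives $\E\|\sum\bar w_iz_i\|^2\le2L$. By \eqref{weight},
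\[
\E[\langle z_i,X\rangle^2y_i^2b_i^2]\le\E_{-i}\frac{\langle z_i,X\rangle^2}{Z_i+\delta}\le CL^3\|z_i\|^2 .
\]
For the last step, use (F2) where $|\langle z_i,X\rangle|\le CL\|z_i\|$. Elsewhere use $1/(Z_i+\delta)\le T$, \eqref{compare} and the tail bound (F3).

Lemma~\ref{var} now gives $(\E[\langle v,X\rangle F])^2\le\Var F\le CL^3$. The supremum over $(z_i)$ shows that
\[
\sum\bigl\|\E[(\langle v,X\rangle X-v)w_i]\bigr\|^2\le CL^3 .
\]
By \eqref{rem}, applied in every unit direction, the $i$th vector in this sum is within $C/\sqrt T$ of $(\E_{-i}XX^\top-\Id)v$. Since $A_i=\E_{-i}XX^\top-\beta_i\beta_i^\top$, \eqref{beta} gives $\sum\|(A_i-\Id)v\|^2\le CL^3$.
\end{proof}

\begin{lemma}\label{power}
For every integer $p\ge1$,
\[
\sum_{i\in I}\bigl[(G^I)^{p+1}\bigr]_{ii}\le4\tr(G^I)^p,\qquad
\sum_{i\in I}\bigl[(G^{I\setminus i})^{p+1}\bigr]_{ii}\le C^pL^3\tr(G^I)^p .
\]
\end{lemma}

\begin{proof}
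The first sum equals $\tr\bigl((RR^\top)^p\sum_Is_is_i^\top\bigr)$, so Lemma~\ref{loo} applies. For the second, note that $G^{I\setminus i}=\Lambda_iR^\top A_iR\Lambda_i$. Set
\[
\mathbf R=\begin{pmatrix}0&R\\R^\top&0\end{pmatrix},\qquad
\mathbf A_i=\begin{pmatrix}A_i&0\\0&\Lambda_i^2\end{pmatrix}=\Id+\mathbf K_i,\qquad
v_i=\begin{pmatrix}s_i\\0\end{pmatrix}.
\]
Then $\|\mathbf K_i\|\le C_0$ for an absolute constant $C_0\ge1$, and
\[
\bigl[(G^{I\setminus i})^{p+1}\bigr]_{ii}=(\Lambda_i)_{ii}^2\,v_i^\top\mathbf A_i(\mathbf R\mathbf A_i)^{2p}v_i
\le4\bigl\|\mathbf A_i^{1/2}(\mathbf R\mathbf A_i)^pv_i\bigr\|^2 .
\]
Define $t_i\ge0$ by $t_i^{2p}=\|\mathbf R^p\mathbf K_i\|_{\rm HS}^2+\|\mathbf R^pv_i\|^2$. For $1\le l\le p$, the spectral theorem and H\"older's inequality give $\|\mathbf R^lz\|\le\|\mathbf R^pz\|^{l/p}\|z\|^{1-l/p}$. Thus $\|\mathbf R^lv_i\|\le t_i^l$ and $\|\mathbf R^l\mathbf K_i\|\le C_0t_i^l$. From the identity
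\[
(\mathbf R\mathbf A_i)^m=\mathbf R^m+\sum_{l=1}^m\mathbf R^l\mathbf K_i(\mathbf R\mathbf A_i)^{m-l},
\]
induction yields $\|(\mathbf R\mathbf A_i)^mv_i\|\le(1+C_0)^mt_i^m$ for $m\le p$. Finally, by Lemma~\ref{loo},
\[
\sum_{i\in I}t_i^{2p}=\tr\Bigl(\mathbf R^{2p}\sum_{i\in I}(\mathbf K_i^2+v_iv_i^\top)\Bigr)\le CL^3\tr\mathbf R^{2p}=2CL^3\tr(G^I)^p .\qedhere
\]
\end{proof}

\begin{theorem}[Covariance given half of the data]\label{half}
Fix any $T$ points, with $T$ even, and let $I$ be a uniformly random subset of size $T/2$. For every integer $p\ge1$,
\[
\bigl(\E\tr(G^I)^p\bigr)^{1/p}\le C^pT^{2/p}.
\]
Consequently, if $\cS_0$ is an i.i.d.\ sample of size $N_0\ge0$ from any $P_0$, then
\begin{equation}\label{width}
\E\,\sigma_{P_0}(\cS_0)^2\le C^p(N_0+1)^{-1+2/p}.
\end{equation}
\end{theorem}

\begin{proof}
Let $m_p(l)$ be the average of $\tr(G^I)^p$ over $|I|=l$. Split the trace into the diagonal entries with $i\in I$ and those with $i\notin I$. For the latter, reindex the pair $(I,i)$ by $(I\cup\{i\},i)$. Lemma~\ref{power} gives
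\[
m_{p+1}(l)\le4m_p(l)+\frac{T-l}{l+1}\,C^pL^3m_p(l+1),
\]
where the last term is absent if $l=T$. The fraction is at most one for $l\ge T/2$, and $m_1(l)\le T$. By induction, $m_p(l)\le T\,C^{p^2}L^{3p}$ for all $l\ge T/2$. Since $L\le3p\,T^{1/(3p)}$, the first claim follows.

For \eqref{width} we may assume $N_0\ge1$. Append $N_0$ independent points to $\cS_0$, and let $I$ index $\cS_0$. With $q=(q_1,\dots,q_n)$, the matrix $G^I$ is the Gram matrix of the vectors $\Sigma(\cS_0)^{1/2}q(\xi^j)/f_{\bar\theta(\cS_0)}(\xi^j)$. Testing the appended vectors against the maximizing direction gives $N_0\,\sigma_{P_0}(\cS_0)^2\le\E[\|G^I\|\mid\cS_0]$. By exchangeability, $\E\|G^I\|$ is unchanged if $I$ is replaced by a random half.
\end{proof}

\section{Statistical robustness of ambiguity sets and solutions}
Let $\varepsilon=\TV(P,\tilde P)>0$, and write $P=(1-\varepsilon)P_0+\varepsilon P_1$ and $\tilde P=(1-\varepsilon)P_0+\varepsilon\tilde P_1$. Couple $\cS\sim P^N$ and $\tilde\cS\sim\tilde P^N$ independently at each position. With probability $1-\varepsilon$, both receive the same draw from $P_0$. Otherwise they receive draws from $P_1$ and $\tilde P_1$. All expectations in this section refer to this coupling. For a pseudometric $\dd$ on $\Theta$, put
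\[
\Delta_\rho(\dd):=\mathbf 1\{\cS\ne\tilde\cS\}\,\sup\{\dd(\theta,\tilde\theta):\theta\in\cE_\rho(\cS),\ \tilde\theta\in\cE_\rho(\tilde\cS)\}.
\]

\begin{theorem}[Universal statistical robustness]\label{main}
Under Assumption~\ref{lc}, for all $N$, $n$, $Q_1,\dots,Q_n$, $P$ and $\tilde P$,
\[
\E\,\Delta_\rho(\dd_P)\le\rho\,\omega(\varepsilon),
\]
with $\omega$ given by \eqref{omega}. In particular, every ambiguity set $\hat\Theta(\cS)\subseteq\cE_\rho(\cS)$ has the universal modulus $\rho\,\omega$ with respect to $\dd_P$.
\end{theorem}

\begin{proof}
Since $\dd_P\le1$, we may assume $\varepsilon\le1/2$. Let $\cS_0$ be the common part of the two samples. Its size is $N_0=N-k$, where $k$ is binomial with parameters $N$ and $\varepsilon$. For $t=k/(N_0+1)$,
\begin{equation}\label{et}
\E t=\sum_{k=1}^N\binom N{k-1}\varepsilon^k(1-\varepsilon)^{N-k}\le\frac\varepsilon{1-\varepsilon}.
\end{equation}
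We have $\dd_P^2\le\dd_{P_0}^2+\varepsilon$. By the triangle inequality,
\[
\Delta_\rho(\dd_{P_0})\le\rho\,\sigma_{P_0}(\cS)+\dd_{P_0}(\bar\theta(\cS),\bar\theta(\cS_0))+\dd_{P_0}(\bar\theta(\cS_0),\bar\theta(\tilde\cS))+\rho\,\sigma_{P_0}(\tilde\cS).
\]

Fix an integer $p\ge3$. Condition on $k\ge1$ and on the points outside $\cS_0$. Those points can be absorbed into the prior, which stays log-concave. By \eqref{width}, the first and last terms have second moment at most $\rho^2C^pt^{1-2/p}$. So do the middle terms, by Proposition~\ref{mean} if $t\le1$ and trivially if $t>1$. When $k=0$, $\Delta_\rho$ vanishes.

Jensen's inequality and \eqref{et} give $\E\Delta_\rho(\dd_P)^2\le\rho^2C^p\varepsilon^{1-2/p}$. Take $p=2+\lceil\sqrt{\log(1/\varepsilon)}\rceil$.
\end{proof}

Decisions also depend on mass that the fitted mixture places where data are rare. The next result converts $\dd_P$ into $\dd_{\TV}(\theta,\theta'):=\TV(P_\theta,P_{\theta'})$ in two settings. The first includes Gaussian components with Student-$t$ mixture data, the misspecified case of \cite[Section 2.2]{mcc}.

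\begin{corollary}\label{tvcor}
For every $\tilde P$ and $N$, $\E\Delta_\rho(\dd_{\TV})\le\Omega(\varepsilon)$ in each of the following cases.
\begin{itemize}
\item[(i)] $Q_j\ll P$ and $\|dQ_j/dP\|_{L^2(P)}\le B$ for all $j$, and $\Omega(\varepsilon):=B\rho\,\omega(\varepsilon)$.
\item[(ii)] $P=P_{\theta^c}$ for some $\theta^c\in\Theta$, the prior is Dirichlet with parameters $a_j\ge1$ of sum $D$, and $\Omega(\varepsilon):=4\rho^2\omega(\varepsilon)+2\rho(D+1)\varepsilon$.
\end{itemize}
\end{corollary}

\begin{proof}
In case (i), \eqref{tv} and the Cauchy--Schwarz inequality give $\dd_{\TV}\le B\,\dd_P$.

In case (ii), assume $\varepsilon\le1/2$ and keep the notation of the last proof. Let $m\le f_{\theta^c}$ be the density of $(1-\varepsilon)P_0$. Put $\bar f=f_{\bar\theta(\cS)}$ and $\chi(\cS)=\int(\bar f-m)^2/\bar f\,d\nu$. Pointwise, $\bar f\le2m+(\bar f-m)^2/\bar f$. By (F2), $f_\theta\le2\rho\bar f$ for $\theta\in\cE_\rho(\cS)$. Hence \eqref{tv} gives
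\[
\Delta_\rho(\dd_{\TV})\le4\rho\,\Delta_\rho(\dd_P)+\rho\bigl(\chi(\cS)+\chi(\tilde\cS)\bigr)\mathbf 1\{k\ge1\}.
\]

Condition on $k\ge1$ and the points outside $\cS_0$, and define $I,J,H'_i$ as in Proposition~\ref{mean}. The map $\theta\mapsto(1-s)\theta+s\theta^c$ sends $\Theta$ into itself and has Jacobian $(1-s)^{n-1}$. Changing variables in the normalizing constant of $\mu_{I\cup J}$, which involves $N+1$ points, gives
\[
1\ge(1-s)^{N+D}\Bigl(1+s\sum_{i\in I}f_{\theta^c}(\xi^i)\,\E_{I\cup J}\frac1{Y_i}\Bigr).
\]
Letting $s\downarrow0$ yields $\sum_If_{\theta^c}(\xi^i)/H'_i\le N+D$. By exchangeability, the conditional mean of $\int f_{\theta^c}/\bar f\,dP_0$ is at most $(N+D)/(N_0+1)\le1+Dt$. Since
\[
\chi(\cS)\le2\varepsilon-1+(1-\varepsilon)\int f_{\theta^c}/\bar f\,dP_0,
\]
\eqref{et} gives $\E[\chi(\cS)\mathbf 1\{k\ge1\}]\le(D+1)\varepsilon$. The same argument applies to $\tilde\cS$.
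\end{proof}

We turn to solutions. Let $\mathfrak X^\lambda(\cS)$ be the $x$-solution set of \eqref{B}, assumed nonempty; see \cite[Proposition 1]{mcc} for sufficient conditions. Let $\operatorname{res}_\cS(x)$ be the infimum of $\operatorname{dist}(0,F_\theta(x)+\Gamma(x))$ over the lower-level maximizers $\theta$ at $x$.

\begin{theorem}[Robustness of solutions]\label{sol}
Suppose that one case of Corollary~\ref{tvcor} holds, that $\hat\Theta(\cS)\subseteq\cE_\rho(\cS)$, and that $\|\Phi(x,\xi)-\Phi(x,\xi')\|\le L_\Phi$ for all $x,\xi,\xi'$. Then, for all $N$, $\tilde P$, $\varphi$ and $\lambda\ge0$,
\[
\E\sup_{x\in\mathfrak X^\lambda(\tilde\cS)}\operatorname{res}_\cS(x)\le L_\Phi\,\Omega(\varepsilon).
\]
If moreover $\Gamma$ is monotone and each $\E_{Q_j}[\Phi(\cdot,\xi)]$ is strongly monotone with constant $c_0$, then every selection $x_N(\cS)\in\mathfrak X^\lambda(\cS)$ is statistically robust with modulus $L_\Phi\Omega/c_0$.
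\end{theorem}

\begin{proof}
If $\cS=\tilde\cS$, the two problems and the two selections coincide. Otherwise,
\[
\|F_\theta(x)-F_{\tilde\theta}(x)\|\le L_\Phi\Delta_\rho(\dd_{\TV})\quad\text{for all }x,\ \theta\in\hat\Theta(\cS),\ \tilde\theta\in\hat\Theta(\tilde\cS).
\]
This gives the residual bound. For solutions $(x,\theta)$ and $(\tilde x,\tilde\theta)$, monotonicity gives $c_0\|x-\tilde x\|\le\|F_\theta(\tilde x)-F_{\tilde\theta}(\tilde x)\|$. Take expectations.
\end{proof}

The box \eqref{box} is defined in the coordinates $\theta$, so it calls for an identifiability constant. Let $\kappa$ satisfy $\|\theta-\theta'\|_\infty\le\kappa\,\dd_P(\theta,\theta')$ on $\Theta$. Such a $\kappa$ exists whenever the $q_j$ are affinely independent modulo $P$-null sets, because $\rel(f_\theta,f_{\theta'})\ge|f_{\theta-\theta'}|/(2\max_jq_j)$. No interior or specification condition is needed.

\begin{corollary}\label{boxcor}
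Let $\hat\Theta$ be the box \eqref{box}. It is statistically robust in the $\ell_\infty$ Hausdorff distance, with modulus
\[
\Omega_{\rm box}:=\kappa\bigl(3+2\log(n/\alpha)\bigr)\,\omega .
\]
Let $\lambda>0$, and let $\theta^\lambda(x)$ be the lower-level maximizer. Suppose that $\Gamma$ is monotone, that $x\mapsto F_{\theta^\lambda(x)}(x)$ is strongly monotone with constant $c_0$ for every box, and that $\|\E_{Q_j}\Phi(x,\xi)-\E_{Q_l}\Phi(x,\xi)\|\le L_\Phi$ for all $x,j,l$. Then the solution of \eqref{B} has modulus $nL_\Phi\Omega_{\rm box}/c_0$.
\end{corollary}

By Danskin's theorem, the strong monotonicity condition holds for all $\lambda>0$ when $\E_{Q_j}\Phi=\nabla_x\E_{Q_j}\varphi$ and each $\E_{Q_j}\varphi$ is $c_0$-strongly convex.

\begin{proof}
Assume $\cS\ne\tilde\cS$. With $e_j$ the $j$th unit vector, the point $\bar\theta+\Sigma e_j/\Sigma_{jj}^{1/2}$ has nonnegative coordinates by (F2), so it lies in $\cE_1$. Thus $\Sigma_{jj}^{1/2}\le2\kappa\Delta_1(\dd_P)$ for both samples, and
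\[
\zeta:=\|\bar\theta(\cS)-\bar\theta(\tilde\cS)\|_\infty+|\hat\delta(\cS)-\hat\delta(\tilde\cS)|\le\kappa\bigl(3+2\log(n/\alpha)\bigr)\Delta_1(\dd_P).
\]
Moving a point of one box toward the center of the other shows that their Hausdorff distance is at most $\zeta$, as in \cite{mcc}. Theorem~\ref{main} gives the first claim.

The $j$th coordinate of $\theta^\lambda(x)$ is $\E_{Q_j}\varphi(x,\xi)/(2\lambda)-\tau$, clipped to its bounds, where $\tau$ makes the sum one. Changing the box with $\tau$ fixed moves each coordinate by at most $\zeta$. Readjusting $\tau$ moves all coordinates in one direction, by at most $n\zeta$ in total. Hence $\theta^\lambda(x)$ moves by at most $2n\zeta$ in $\ell_1$, and $F_{\theta^\lambda(x)}(x)$ moves by at most $nL_\Phi\zeta$. Strong monotonicity completes the proof.
\end{proof}

\section{Sharpness of the bounds}
\subsection{The exponent}
Sample average approximation has a linear modulus in the strongly monotone setting of Theorem~\ref{sol}, but it leaves the mixture family. We show that staying in the family forces the square root.

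For an estimator $\hat\theta_N\in\Theta$, let $\mathcal M_N(P)$ be the mean of $P_{\hat\theta_N}$ under $P^N$. For $\Phi(x,\xi)=x-g(\xi)$ and $\Gamma=\{0\}$, the mean solution is $\int g\,d\mathcal M_N(P)$. So $\TV(\mathcal M_N(P),\mathcal M_N(\tilde P))$ is at most the Kantorovich distance between the laws of the solutions, for some $g:\Xi\to[0,1]$. Any rule that builds a convex ambiguity set from the data alone yields such an estimator, by taking $\varphi=0$ and $\lambda>0$.

\begin{theorem}\label{lower}
For every mixture family on a finite set, let $\hat\theta_N\in\Theta$ be estimators that are consistent in total variation at each member of the family. Suppose that a nondecreasing $\omega_*$ with $\omega_*(0+)=0$ satisfies
\[
\TV(\mathcal M_N(P),\mathcal M_N(\tilde P))\le\omega_*(\TV(P,\tilde P))
\]
for all families, $N$, $\tilde P$, and all $P$ with $Q_j\le3P$ for every $j$. Then $\liminf_{\varepsilon\downarrow0}\omega_*(\varepsilon)/\sqrt\varepsilon>0$.
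\end{theorem}

\begin{proof}
We apply Enflo's cube argument \cite{enflo} on a Kashin subspace. Assume $\omega_*\le1$. On $\R^K$, use norms and inner products normalized by the uniform probability measure. For $w\in[-1,1]^K$, define $R_w(i,\pm)=(1\pm w_i/2)/(2K)$ on $\{1,\dots,K\}\times\{+,-\}$. Then $\TV(R_w,R_{w'})=\|w-w'\|_1/4$ and $R_w\le3R_{w'}$.

Fix a small $\gamma>0$. By Kashin's theorem \cite{kashin}, for all large $K$ there is a subspace $E$ of codimension at most $\gamma K$ on which $\|v\|_2\le C_\gamma\|v\|_1$. Take as components the $R_v$ with $v$ a vertex of $\mathcal Z=E\cap[-1,1]^K$. Write $\mathcal M_N(R_w)=R_{M(w)}$. Then $M(w)\in\mathcal Z$ and
\[
\|M(w)-M(w')\|_1\le4\omega_*(\|w-w'\|_1/4).
\]

Let $w$ be uniform on $\{-1,1\}^K$, and let $v(w)$ maximize $\langle v,w\rangle$ over $\mathcal Z$. By linear programming duality,
\[
\|w-v(w)\|_1=1-\min_{y\in E^\perp}\|w-y\|_1\le\sup_{y\in E^\perp}\langle w,[y]\rangle,
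\]
where $[y]$ is $y$ clipped to $[-1,1]^K$. The vector $[y]$ is the average over $s\in[-1,1]$ of the sign vectors $(\operatorname{sign}(y_i-s))_i$, with $\operatorname{sign}0=1$. By Sauer's lemma there are at most $(eK/l)^l$ such vectors, where $l=\lfloor\gamma K\rfloor+1$. The maximal inequality for Rademacher sums gives
\[
\E\|w-v(w)\|_1\le\sqrt{2(l/K)\log(eK/l)}.
\]

By consistency, choose $N$ so that $\|M(v(w))-v(w)\|_1\le\gamma$ for every sign vector $w$. For $\gamma$ small, depending only on $\omega_*$, and all large $K$, the triangle inequality now gives $\E\|M(w)-w\|_1\le1/2$. Every $z\in[-1,1]^K$ has $\E\|w-z\|_1=1$, so $\E\|M-\E M\|_1\ge1/2$. Let $w^{(i)}$ be $w$ with its $i$th sign reversed. The Poincar\'e inequality on the cube yields
\[
\frac14\le\E\|M-\E M\|_2^2\le\frac14\sum_{i=1}^K\E\|M(w)-M(w^{(i)})\|_2^2\le4KC_\gamma^2\,\omega_*\Bigl(\frac1{2K}\Bigr)^2 .\qedhere
\]
\end{proof}

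The term $D\varepsilon$ in Corollary~\ref{tvcor}(ii) is also necessary.

\begin{proposition}
For every integer $D$ with $5\le D\le1/\varepsilon$, there are $D$ components, a member $P$ of their mixture family, a distribution $\tilde P$ with $\TV(P,\tilde P)=\varepsilon$, and a sample size $N$ such that, for the posterior mean under the uniform prior,
\[
\TV(\mathcal M_N(P),\mathcal M_N(\tilde P))\ge cD\varepsilon .
\]
\end{proposition}

\begin{proof}
Let $N=\lceil1/\varepsilon\rceil$ and $\eta=(D-4)/(2(N+D))$. On $\Xi=\{1,2,3,4\}$ take
\[
Q_1=\tfrac12(\delta_1+\delta_2),\quad Q_2=(1-\eta)\delta_1+\eta\delta_3,\quad Q_3=(1-\eta)\delta_1+\eta\delta_4,
\]
and $D-3$ copies of $\delta_2$. Merging the copies gives the Dirichlet$(1,1,1,D-3)$ prior. Let $P=Q_1$ and $\tilde P=(1-\varepsilon)P+\varepsilon\delta_3$. Let $N_l$ count the observations equal to $l$, so that $N_4=0$.

Write $\theta=y/\sum_jy_j$, with $y$ normalized by $f_y(1)+f_y(2)=1$. Put $z=f_y(1)$, $w=y_2+y_3$ and $u=y_2/w$. Then $\sum_jy_j=1+\eta w\le2$ and $y_4=1-2z+(1-\eta)w\le1$. The posterior density of $(u,w,z)$ is proportional to
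\[
u^{N_3}\,w^{N_3+1}\,y_4^{D-4}\,z^{N_1}(1-z)^{N_2}(1+\eta w)^{-(N+D)} .
\]
It is nondecreasing in $w$, since $(D-4)(1-\eta)\ge(N+D)\eta$. Given $z$, the range of $w$ is an interval with right endpoint $z/(1-\eta)$. Hence the conditional mean of $w$ is at least $z/2$.

Also $z\ge(\theta_1+\theta_2+\theta_3)/2$. Conditioning on the latent labels shows that $\bar\theta_1+\bar\theta_2+\bar\theta_3\ge N_1/(N+D)$. Since $u$ is independent of $(w,z)$,
\[
f_{\bar\theta}(3)-f_{\bar\theta}(4)=\eta(\bar\theta_2+\bar\theta_3)\frac{N_3}{N_3+2}\ge\frac{\eta N_1}{8(N+D)}\cdot\frac{N_3}{N_3+2}.
\]
The left side is zero under $P$, and has mean at least $cD\varepsilon$ under $\tilde P$.
\end{proof}

\subsection{The prior}
\begin{theorem}\label{threshold}
Under the symmetric Dirichlet prior with parameter $a>0$, the posterior mean has a universal modulus with respect to $\dd_P$ if and only if $a\ge1$.
\end{theorem}

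\begin{proof}
Theorem~\ref{main} covers $a\ge1$. For $a<1$, we construct a posterior with two competing modes. Fix $\varepsilon\in(0,1/2]$ and put $\eta_1=(1-a)(1+\varepsilon)/4$ and $\eta_2=(1-a)(1-\varepsilon)/4$. Let $M$ be a large number depending only on $a$.

\emph{(i) The model.} Let $\Xi$ consist of points $o,b_1,b_2$ and two disjoint sets $\mathcal C_1,\mathcal C_2$ of $K$ further points each. The components are the $2K$ point masses on $\mathcal C_1\cup\mathcal C_2$ and
\[
U_l=\tfrac12\mathrm{Unif}(\mathcal C_l)+\tfrac14\delta_o+\tfrac14\delta_{b_l},\qquad l=1,2 .
\]
Let $P$ be proportional to the measure with mass $M$ at $o$, mass $M/K$ at each point of $\mathcal C_1\cup\mathcal C_2$, and mass $\eta_l$ at $b_l$. Obtain $\tilde P$ by exchanging $\eta_1$ and $\eta_2$, so that $\TV(P,\tilde P)\le\varepsilon$. Take $N=\lfloor K(3M+\eta_1+\eta_2)\rfloor$, and let $N(\xi)$ be the count at $\xi$.

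Write $\theta=y/\sum_jy_j$ with independent Gamma$(a)$ variables $y_j$. Reweighting the law of $y$ by $\prod_if_y(\xi^i)$ gives $\theta$ its posterior law and keeps it independent of $\sum_jy_j$. So $\bar\theta$ is proportional to the reweighted mean of $y$. Let $2Ks_l$ be the coordinate of $y$ belonging to $U_l$. After integrating out the other coordinates, $s=(s_1,s_2)$ has density proportional to
\[
e^{-K(s_1+s_2)}(s_1+s_2)^{N(o)}\prod_{l=1}^2s_l^{a-1+N(b_l)}\prod_{\xi\in\mathcal C_l}h_{N(\xi)}(s_l),
\qquad h_m(s):=\int_s^\infty(z-s)^{a-1}\frac{z^me^{-z}}{m!}\,dz .
\]
Directly from the definition,
\begin{equation}\label{h}
e^{-s-1}s^m/m!\le h_m(s)\le1+1/a,\qquad |(\log h_m)'(s)|\le1+m/s .
\end{equation}

\emph{(ii) The limit $K\to\infty$.} Under $P$, the empirical distribution of the counts in $\mathcal C_l$ converges in probability, with its moments, to the law of $\Pi\sim\mathrm{Poisson}(M)$. By \eqref{h}, $K^{-1}$ times the log-density converges, up to an additive constant, to
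\[
\Psi(s)=M(\log x-x+1)+\sum_{l=1}^2\bigl[\eta_l\log(s_l/M)+\psi(s_l)\bigr],
\]
where $x=(s_1+s_2)/M$ and $\psi(s)=\E\log(M^{1-a}h_\Pi(s))$. The convergence is locally uniform on $(0,\infty)^2$, in probability. The upper bound on $h_m$ gives a majorant that tends to $-\infty$ at the axes and decreases linearly at infinity. By Laplace's principle, the distance from the mean of $s$ to the convex hull of the maximizers of $\Psi$ tends to zero in probability.

\emph{(iii) The maximizers.} As $M\to\infty$, $\psi(uM)\to(a-1)\log(1-u)$ uniformly on compact subsets of $(0,1)$. Indeed, when $|\Pi-M|\le M^{2/3}$, the Gamma density in $h_\Pi$ has supremum and mass smaller than any power of $1/M$ outside $|z-M|\le2M^{2/3}$. The other values of $\Pi$ have probability smaller than any power of $1/M$, and are negligible by \eqref{h}.

Consider the wedge $1/2\le s_1/s_2\le2$ for large $M$. If $|x-1|\le1/4$, then $s_l/M\in[1/4,5/6]$ and $\Psi\le2\log6+1$. If $|x-1|>1/4$, the first term of $\Psi$ dominates, since $\psi\le\log M+\log(1+1/a)$, and the same bound holds. On the other hand,
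\[
\Psi(uM,(1-u)M)\to(a-1+\eta_1)\log u+(a-1+\eta_2)\log(1-u)\ge\frac{1-a}2\log\frac1{1-u},
\]
uniformly in $\varepsilon$. Choose $u$ close to one and then $M$ large. No maximizer then lies in the wedge. Since $\Psi(s_1,s_2)-\Psi(s_2,s_1)=(\eta_1-\eta_2)\log(s_1/s_2)$, every maximizer has $s_1>2s_2$.

\emph{(iv) Conclusion.} With probability tending to one, $f_{\bar\theta}(b_1)\ge\frac32f_{\bar\theta}(b_2)$ under $P$. By symmetry, $f_{\bar\theta}(b_2)\ge\frac32f_{\bar\theta}(b_1)$ under $\tilde P$. Two such densities differ by a factor of at least $3/2$ at $b_1$ or $b_2$. Their $\dd_P$-distance is therefore at least $\sqrt{P(b_2)}/5$. This is bounded below by a positive number depending only on $a$, while $\varepsilon$ is arbitrary.
\end{proof}

\section{Concluding remarks}
With a log-concave prior on the mixture weights, Bayes' rule needs no modification to be statistically robust. In the relative distance $\dd_P$, its modulus is independent of the sample size and of the model. This gives the guarantees for Bayesian DRVIs asked for in \cite{mcc}, with the best possible exponent. It also separates the usual default priors: the uniform prior has a universal modulus, and the Dirichlet$(1/2)$ prior does not.

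Two questions remain. We do not know whether the subpolynomial factor in \eqref{omega} can be removed; for the posterior mean alone, Proposition~\ref{mean} and \eqref{et} reduce it to $C\sqrt{\log(e/\varepsilon)}$. We have also measured perturbations of the data in total variation only. Weaker metrics, such as those in \cite{gx}, would require regularity of the component densities.

\end{document}
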